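# A Sharp Accuracy–Episode Trade-off for Query-Efficient Learning of Correlated Equilibria from Private Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust V-learning gives each player of a Markov game an estimate of the robust transition operator, yet it still trains the players together for a number of episodes proportional to the number $S$ of states. We ask how much joint training is needed when every player has its own accurate model. The $m$ players share random bits, observe joint actions, and query only their own models. We count queries and episodes, not running time.

For algorithms with polynomially many queries, we determine the worst-case trade-off. An $\epsilon$-robust correlated equilibrium can be learned from models of accuracy $S^{-\alpha}$ with $S^{\kappa}$ joint episodes **if and only if $2\alpha+\kappa\ge1$**. This statement ignores factors polynomial in $m$, the horizon, the number of actions per player, $\log S$ and $1/\epsilon$. The lower bound uses many players and $\epsilon=\Theta(1/m)$. It already holds for history-dependent coarse correlated equilibria of ordinary Markov games with binary actions and constant horizon.

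With a number of queries exponential in $m$, no joint episode is needed, even at an accuracy independent of $S$. This holds in ordinary games and against a nature that observes the past. Thus private models can bring back the curse of multiagency.

**Keywords:** robust Markov games, model mismatch, robust correlated equilibrium, curse of multiagency, query complexity

## 1 Introduction

Markov games describe several players who pursue their own rewards in a common dynamic environment. The number of joint actions grows exponentially with the number of players, and an algorithm that pays this cost is said to suffer from the curse of multiagency. The correlated equilibrium (CE) of Aumann (1974) is attractive because V-learning and related methods find one without paying it (Jin et al., 2021; Song et al., 2021).

Policies are usually trained on an imperfect model of the environment. Ma et al. (2023) addressed this by introducing the robust CE and a decentralized robust V-learning algorithm. Each of their players holds an estimator of the robust transition operator with error $\mathfrak e$. When $\mathfrak e=\mathcal O(\epsilon/H)$ and the uncertainty diameter is small, their algorithm uses $\widetilde{\mathcal O}(SA^2H^5\epsilon^{-2})$ joint episodes. Here $H$ is the horizon and $A$ bounds the number of actions of one player.

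An estimator that can be evaluated at any state and action is already a model of the environment, so it is natural to ask why episodes are needed at all. A single agent would plan in its model and use none. Players holding the *same* model would also use none, since they could run one solver with one random seed.

Decentralized players, such as vehicles built by different manufacturers, hold *different* models. Each can compute an approximate equilibrium of the true game, but the pieces they compute need not fit together. This leads to **the two questions of this work**: (i) can accurate private models replace joint training, and (ii) can they do so without the curse of multiagency?

### 1.1 Our Contributions

We study players who share a random seed and observe joint actions. Each has query access to a private model, which gives all rewards exactly and the robust transition operator up to error $\mathfrak e$. Below, "poly" means polynomial in $m,A,H,1/\epsilon$ and $\log S$.

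- **A lower bound.** Let $2\alpha+\kappa<1$. With models of accuracy $S^{-\alpha}/\mathrm{poly}$ and $S^\kappa\cdot\mathrm{poly}$ joint episodes, every algorithm needs $\exp(m^{\Omega(1)})$ queries in the worst case (Theorems 5 and 6). For $\alpha=0$, the bound is $\exp(\Omega(m^\gamma))$ for every $\gamma<1$. The hard instances are ordinary Markov games with binary actions, constant horizon, polynomially many states and $\epsilon=\Theta(1/m)$. All players but one have the exact model. This is our main result.

- **Instability of all query-efficient learners.** At the same accuracy $\epsilon=\Theta(1/m)$, every polynomial-query equilibrium learner can be made to reverse a player's decision by perturbing the transition distributions by $S^{-1/2+c}$ in total variation. This holds for any fixed $c>0$, on suitable games (Theorem 7). It covers centralized learners as well as V-learning.

- **A matching algorithm.** For rectangular uncertainty sets of any diameter and $\mathfrak e\le\epsilon/(72mH)$, polynomially many queries and $(1+S\mathfrak e^2)\cdot\mathrm{poly}$ episodes suffice. No episode is needed when $\mathfrak e\le S^{-1/2}/\mathrm{poly}$ (Theorem 8).

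- **Queries are the only obstruction.** With $mHSA^m$ queries, accuracy $1/\mathrm{poly}$ suffices with no episode and no dependence on $S$ (Theorem 9). This result allows nature to observe the past, and in particular covers ordinary Markov games.

### 1.2 Related Work

**Robust Markov games:** After Ma et al. (2023), Shi et al. (2024a) gave generative-model bounds that scale with the number of joint actions. Shi et al. (2024b) removed this dependence for policy-induced uncertainty sets, and Wang (2026) removed it for rectangular total-variation sets. These methods produce the joint policy in one common run. Subramanian et al. (2021) bound the effect of model error when all players use the same approximate model.

**Instability of equilibria:** Kearns et al. (2000) noted that players must share one copy of their sparse-sampling planner, because separate copies may select incompatible equilibria. Xie et al. (2020) showed that exact coarse correlated equilibrium values are not Lipschitz in the payoffs. Particular learning dynamics are known to be chaotic (Sato et al., 2002; Cheung and Piliouras, 2019). Our lower bound concerns approximate equilibria and all query-efficient algorithms. The query lower bounds of Hart and Nisan (2018) require determinism or exactness, and ours requires neither.

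**Separate training and replicability:** Hu et al. (2020) introduced zero-shot coordination. Anwar et al. (2024) proposed a cooperative version in which each agent sees its own noisy copy of the problem. That is the closest setting to ours; their work gives a reduction to the noiseless setting, training methods and experiments. Making separate runs agree is also the aim of replicable learning (Impagliazzo et al., 2022; Karbasi et al., 2023; Hopkins et al., 2024).

**Tools from earlier work:** Theorem 8 combines the learner of Blum and Mansour (2007) with the rounding method of Kindler et al. (2008), as used in replicable learning. Theorem 9 combines the minmax-threat construction of Solan and Vieille (2002) with correlated sampling (Holenstein, 2007). The hidden sign vectors in our lower bound are in the spirit of fingerprinting codes (Bun et al., 2014) and of the $\ell_\infty$ barrier for randomized smoothing (Blum et al., 2020). Guessing a transcript and applying a direct-product bound is a known way to handle advice (Aaronson, 2005). Bubeck et al. (2019) showed a conflict between robustness and query efficiency in classification.

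## 2 Preliminaries of Markov Games

An $m$-player Markov game with model uncertainty has horizon $H$, a set $\mathcal S$ of $S$ states, and joint action space $\mathcal A=\prod_j\mathcal A^{(j)}$ with $2\le|\mathcal A^{(j)}|\le A$. At step $h$, player $j$ receives $r_h^{(j)}(s,a)\in[0,1]$. Nature then draws the next state from a distribution in a nonempty compact set $\mathcal P_h(s,a)$. The game is *ordinary* if all these sets are singletons. The robust transition operator is

$$\sigma_{h,s,a}(V):=\min_{P\in\mathcal P_h(s,a)}\langle P,V\rangle .$$

It is monotone and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm. We write $a^{(\setminus j)}$ for the actions of the players other than $j$.

Play is correlated by independent uniform random variables $\omega=(\omega_1,\dots,\omega_H)$. A *policy* of player $j$ maps $(\omega_{1:h},s_{1:h},a_{1:h-1})$ to a recommended action, where $a_{1:h-1}$ are the joint actions actually played. A joint policy $\pi$ has one policy for each player.

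**Definition 1 (Modification)** *A modification $\phi$ of player $j$ randomly maps $s_{1:h}$, $a_{1:h-1}$ and the current recommendation of $j$ to an action. It is coarse if it ignores the recommendation. We write $\phi\circ\pi$ for the play in which $j$ uses $\phi$ and the others obey.*

The robust value $\boldsymbol V^{(j)}_\pi(s)$ is the infimum, over nature's strategies, of player $j$'s expected total reward from the initial state $s$. A *static* nature fixes one distribution for each $(h,s,a)$, as in Ma et al. (2023). An *adaptive* nature may use $(\omega_{1:h},s_{1:h},a_{1:h})$. Our results hold under either convention, except for Theorem 9, which uses the adaptive one.

**Definition 2 (Robust CE and CCE)** *A joint policy $\pi$ is an $\epsilon$-robust CE if $\boldsymbol V^{(j)}_{\phi\circ\pi}(s)\le \boldsymbol V^{(j)}_\pi(s)+\epsilon$ for all $j$, all $s$ and all modifications $\phi$ of $j$. It is an $\epsilon$-robust coarse correlated equilibrium (CCE) if this holds for all coarse modifications.*

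We drop the word "robust" for ordinary games. Throughout, $\epsilon\in(0,1]$.

## 3 Markov Games with Private Models

In this section we define the learning problem and state its limits.

### 3.1 Private Models and Joint Training

**Definition 3 (Private model)** *A model of accuracy $\mathfrak e>0$ is a family of maps $\widehat\sigma_{h,s,a}$ such that $|\widehat\sigma_{h,s,a}(V)-\sigma_{h,s,a}(V)|\le\mathfrak e$ for all $h,s,a$ and all $V\in[0,H]^{\mathcal S}$. A query $(h,s,a,V)$ returns $\widehat\sigma_{h,s,a}(V)$ and the rewards $r_h^{(1)}(s,a),\dots,r_h^{(m)}(s,a)$.*

The accuracy corresponds to the estimation error in Definition 11 of Ma et al. (2023).

**Example 1 (Simulators)** *In an ordinary game, suppose that every transition distribution of a kernel $\widehat P$ is within total variation $D$ of the true one. Then $\widehat\sigma_{h,s,a}(V)=\langle\widehat P_h(\cdot|s,a),V\rangle$ is a model of accuracy $HD$.*

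Each player holds its own model of accuracy $\mathfrak e$. The players know the size parameters and the bound $\mathfrak e$, and they share a random seed independent of $\omega$. During training they may interleave queries with *joint episodes* of the true game, in which they observe states, joint actions and rewards. The initial states of these episodes may be chosen by any rule.

Each player then outputs its own policy, and the resulting joint policy is judged by Definition 2. No queries are made after training.

**Definition 4 (Achievable exponents)** *Let $\Lambda:=mAH\log_2(2S)/\epsilon$. A pair $\alpha,\kappa\ge0$ is achievable if there are a constant $C$ and an algorithm with the following property. For every game, every $\epsilon$ and all private models of accuracy $S^{-\alpha}\Lambda^{-C}$, the algorithm*

- *makes at most $(S\Lambda)^C$ queries per player,*
- *uses at most $S^\kappa\Lambda^C$ joint episodes, and*
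- *outputs an $\epsilon$-robust CE with probability at least $0.9$.*

### 3.2 Limits of Query-Efficient Learning

**Theorem 5** *The pair $(\alpha,\kappa)$ is achievable if and only if $2\alpha+\kappa\ge1$. The same holds with CCE in place of CE, and also when only ordinary games are considered.*

At one endpoint, models whose accuracy does not improve polynomially with $S$ leave the episode complexity at $S^{1-o(1)}$. At the other, $S^{-1/2}$ is the accuracy at which joint training becomes unnecessary. The necessity of the condition comes from the following result.

**Theorem 6** *Fix integers $L\ge1$ and $M\ge4$, fix $\gamma\in(0,1)$, and let $n\to\infty$. There is a distribution over ordinary Markov games and private models with*

$$m=Ln+2,\quad A=2,\quad H=L+3,\quad S=\Theta(n^{L+M}),\quad \mathfrak e=\mathcal O\big(n^{-(1-\gamma)L/2}\big),$$

*and there is $\epsilon=\Theta(1/n)$, such that the following holds. Every algorithm with at most $\exp(n^\gamma/20)$ queries per player and at most $n^{M-4}$ joint episodes outputs an $\epsilon$-CCE with probability $o(1)$.*

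*The models are simulators as in Example 1, and all but one are exact. The bound holds even if a query reveals the simulator's whole transition distribution at the queried pair.*

The same construction limits the stability of a single, possibly centralized, learner.

**Theorem 7** *Fix $L\ge1$ and $\gamma\in(0,1)$, let $n$ be sufficiently large, and take $m,A,H,\epsilon$ as in Theorem 6. There is $S=\Theta(n^L)$ with the following property. Suppose a randomized learner outputs an $\epsilon$-CCE with probability at least $0.9$ on every ordinary game of this size, using at most $\exp(n^\gamma/20)$ queries to rewards and transition distributions. Then there are two such games $G^+$ and $G^-$, an initial state and a player such that:*

1. *The games have the same rewards, and their transition distributions differ by $\mathcal O(S^{-(1-\gamma)/2})$ in total variation.*
2. *For each sign, with probability at least $0.8$, the policy learned on $G^{\pm}$ makes this player's first action $\pm1$ with probability at least $0.9$.*

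When $(1-\gamma)L>2$, the perturbation is $o(\epsilon)$, so every exact CE of one game is an $\epsilon$-CE of the other. The instability is therefore not caused by a lack of common equilibria. Since an episode can be simulated with $H$ queries, Theorem 7 applies to V-learning and to every other learner with polynomial episode complexity.

**Technical novelty of Theorems 6 and 7.**

- By Theorem 9, there is no obstruction when queries are unlimited. A proof must therefore hide the equilibria that nearby games have in common. We construct a reward test that takes both values, although a query-efficient learner sees only one of them near the relevant action profile.

- One test turns a shift of order roughly $n^{-1/2}$ in its $n$ inputs into a constant change of its outcome. The tests compose, and $L$ layers amplify by roughly $n^{L/2}$ using $\Theta(n^L)$ states. This is the source of the exponent $1/2$.

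- History-dependent equilibria can use threats. In our games, the threats that could sustain a different first move are as hard to find as the hidden equilibria.

## 4 Decentralized Learning with Private Models

We now give two algorithms. The first attains the trade-off of Theorem 5. The second avoids it by making exponentially many queries.

### 4.1 Algorithm Design

In Algorithm 1, each player simulates the no-regret dynamics of all players in its own model. Small differences between the simulations could grow, so the players remove them after every round. They use a shared random map $R$ that satisfies

$$\|R(z)-z\|_\infty\le\eta,\qquad \Pr[R(z)\ne R(z')]\le4\|z-z'\|_2/\eta \tag{1}$$

(see Lemma 15). Given a failure probability $\delta\in(0,1)$, set

$$\eta=\frac{\epsilon}{9H},\qquad \iota=\log\frac{2mSAH}{\delta},\qquad T=\Big\lceil \frac{c_1AH^2\iota}{\eta^{2}}\Big\rceil,\qquad d=S\sum_j|\mathcal A^{(j)}|,$$

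where $c_1$ is a large absolute constant.

**Algorithm 1: Synchronized robust planning (run by each player)**

Set $V_{H+1}^{(j)}=0$ for all $j$. For $h=H,\dots,1$:

1. Start a swap-regret learner (Lemma 16) for each pair $(s,j)$.
2. For $t=1,\dots,T$:
   - Using the seed, draw $a_{s,t}^{(j)}$ from learner $(s,j)$, independently over all $(s,j)$.
   - For all $s$, $j$ and $a'\in\mathcal A^{(j)}$, let $a=(a',a_{s,t}^{(\setminus j)})$ and query $\widehat z_t(s,j,a')=r_h^{(j)}(s,a)+\widehat\sigma_{h,s,a}(V_{h+1}^{(j)})$.
   - Set $\widetilde z_t=\texttt{AGREE}(\widehat z_t)$, and give the payoff vector $\widetilde z_t(s,j,\cdot)$ to learner $(s,j)$.
3. Let $V_h^{(j)}(s)$ be $\frac1T\sum_t\widetilde z_t(s,j,a_{s,t}^{(j)})$, clipped to $[0,H-h+1]$.

**Output:** at step $h$ in state $s$, use $\omega_h$ to select a uniform $t\in[T]$, and recommend the player's own coordinate of the profile $a_{s,t}$ stored for step $h$.

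**Algorithm 2: $\texttt{AGREE}(\widehat z)$**

*Silent version.* Return $R(\widehat z)$ for a fresh shared map $R$.

*Interactive version.* Split the $d$ coordinates into $\lceil d/d_0\rceil$ blocks of size at most $d_0=\lfloor(\eta/(8m\mathfrak e))^2\rfloor$. Let $J$ be the least positive integer with $(J+1)2^{-J}\le\delta/(2HTd)$. For each block:

1. Round the block with $J$ fresh shared maps. The seed assigns an independent uniform $J$-bit tag to each possible value of each map.
2. Announce the $J$ resulting tags, sending one bit per episode through the first action.
3. Keep the first rounding for which all players announced the same tag. If there is none, keep the first rounding.

The second algorithm never propagates equilibrium values backward. It propagates minmax values, which are stable under model error. Set $U^{(j)}_{H+1}=0$ and define, for $\mu\in\Delta(\mathcal A)$,

$$
\begin{aligned}
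Q_h^{(j)}(s,a)&=r_h^{(j)}(s,a)+\sigma_{h,s,a}(U^{(j)}_{h+1}),\\
F^{j}_{h,s}(\mu)&=\max_{\varphi:\mathcal A^{(j)}\to\mathcal A^{(j)}}\mathbb E_{a\sim\mu}\,Q_h^{(j)}\big(s,(\varphi(a^{(j)}),a^{(\setminus j)})\big),\qquad U_h^{(j)}(s)=\min_\mu F^j_{h,s}(\mu),\\
F^0_{h,s}(\mu)&=\max_{j\in[m]}\big[F^j_{h,s}(\mu)-\mathbb E_{a\sim\mu}Q_h^{(j)}(s,a)\big],\\
\mu^k_{h,s}&=\arg\min_\mu\big[F^k_{h,s}(\mu)-\lambda\,\mathrm{Ent}(\mu)\big],\qquad k=0,1,\dots,m.
\end{aligned}\tag{2}
$$

Here $\mathrm{Ent}$ is the Shannon entropy in nats and $\lambda=\epsilon/(4Hm\ln A)$. The distribution $\mu^0$ is an approximate CE of the stage game, and $\mu^j$ punishes player $j$.

**Algorithm 3: Regularized trigger policy (run by each player)**

1. Compute (2) with $\widehat\sigma$ in place of $\sigma$, clipping each $U_h^{(j)}$ to $[0,H-h+1]$. Call the resulting distributions $\widehat\mu^k_{h,s}$.
2. Begin play in mode $k=0$. At step $h$, draw a joint action from $\widehat\mu^k_{h,s_h}$ by correlated sampling with $\omega_h$ (Lemma 14), and recommend the player's own coordinate.
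3. If $k=0$ and the played joint action differs from the drawn one, permanently set $k$ to the first coordinate where they differ.

### 4.2 Convergence and Complexity Analysis

**Theorem 8** *Let $\mathfrak e\le\epsilon/(72mH)$. Algorithm 1 makes $\mathcal O(SmA^2H^5\iota\epsilon^{-2})$ queries per player. With probability at least $1-\delta$, it outputs a Markov $\epsilon$-robust CE in each of the following cases.*

1. *The interactive version of* $\texttt{AGREE}$ *is used. The number of joint episodes is then*
$$\widetilde{\mathcal O}\Big(\frac{AH^5}{\epsilon^2}\Big(1+\frac{m^3AH^2}{\epsilon^2}\,S\mathfrak e^2\Big)\Big).$$
2. *The silent version is used and $\mathfrak e\le c_2\delta\epsilon^3/\big((mA)^{3/2}H^6\iota\sqrt S\big)$, for an absolute constant $c_2>0$. No joint episode is used.*

**Theorem 9** *Suppose nature is adaptive and $\mathfrak e\le\epsilon^3/(256\,m^3H^6\ln A)$. Then Algorithm 3 outputs an $\epsilon$-robust CE with at most $mHSA^m$ queries per player and no joint episode.*

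**Remark 10** *Neither theorem restricts the diameter of the uncertainty sets. We do not claim polynomial running time: our rounding map takes time exponential in the block size. The policy of Theorem 9 satisfies Definition 2, but it need not be subgame perfect.*

## 5 Conclusion

We determined the polynomial trade-off between the accuracy of private models and the amount of joint training that query-efficient algorithms need to reach a robust correlated equilibrium. In the worst case, with models whose accuracy does not improve with $S$, the players must either train together for nearly $S$ episodes or make nearly exponentially many queries. Three questions remain open here: whether the trade-off can be attained in polynomial time, whether the lower bound holds for constant $\epsilon$, and whether Theorem 9 has a subgame-perfect version.

# Appendix

## Appendix A. Proof Sketch of Theorem 6

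- The game has many independent copies, each with a hidden sign. In every copy a *leader* chooses between two trees, and a *follower* wants to match that choice. The sign determines which tree is safe for the leader.

- Each node has a level in $[0,1]$, and the two roots have levels $0$ and $1$. The influence of a root's level shrinks by nearly $\sqrt n$ per layer. Only the levels of the leaves enter the kernel, so an accurate simulator can omit the signs entirely. The follower holds such a simulator.

- We compare the true game with a reference game in which nodes of level $1$ are perfectly safe. The games differ at some action profiles, which we call witnesses. Witnesses are hard to find, and a short training transcript helps in only a few copies.

- Any equilibrium that rarely involves witnesses must send the leader to the safe tree. The follower must then know most of the signs, which a short transcript cannot convey.

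## Appendix B. Proof of Theorem 5

Suppose $2\alpha+\kappa\ge1$. Apply item 1 of Theorem 8 with $\delta=0.1$ and $\mathfrak e=S^{-\alpha}\Lambda^{-C}$. Since $\Lambda\ge2$, a large constant $C$ ensures $\mathfrak e\le\epsilon/(72mH)$ and the required query bound. The number of episodes is at most $\Lambda^{\mathcal O(1)}(1+S^{1-2\alpha})\le S^\kappa\Lambda^C$.

Now suppose $2\alpha+\kappa<1$ and that the pair is achievable with constant $C$, even just for CCE of ordinary games. Choose a rational $\theta$ with $2\alpha<\theta<1-\kappa$, and choose $\gamma\in(0,1)$ with $(1-\gamma)\theta>2\alpha$. Take integers $L,M$ with $L/(L+M)=\theta$, so large that

$$(1-\gamma)L/2>\alpha(L+M)+3C,\qquad M-4>\kappa(L+M)+3C.$$

The instances of Theorem 6 have $\Lambda=\mathcal O(n^2\log n)\le n^3$ for large $n$. Hence, for large $n$,

$$\mathfrak e\le S^{-\alpha}\Lambda^{-C},\qquad S^\kappa\Lambda^C\le n^{M-4},\qquad (S\Lambda)^C\le\exp(n^\gamma/20).$$

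This contradicts Theorem 6. The argument rules out $\exp(n^\gamma/20)$ queries for every positive $\gamma<1-2\alpha/(1-\kappa)$, which gives the bounds stated in Section 1.1. ∎

## Appendix C. Proof of Theorem 6

Set

$$\rho=40^{-(L+1)},\qquad \beta=n^{-(1-\gamma)/2},\qquad \epsilon=\frac{\rho}{3n},\qquad p=e^{-\beta^2n/18}=e^{-n^\gamma/18}.$$

We take $n$ large enough that $\beta<\rho/2$. The number $N\ge1$ of copies is arbitrary until Section C.4.

### C.1 The Hard Games

**Players.** There are a leader, a follower, and teams $0,\dots,L-1$ of $n$ players each. All actions are $\pm1$.

**Trees.** Copy $c\in[N]$ has a start state $s_c$ and two roots $(c,+1)$ and $(c,-1)$ of depth $0$. A node $v$ of depth $l<L$ is *internal*. It has $2n$ children $(v,i,z)$, where $i\in[n]$ and $z=\pm1$. Nodes of depth $L$ are leaves. The *owner* of a root is the leader. The owner of $(v,i,z)$ is member $i$ of team $l$, where $l$ is the depth of $v$.

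**Levels.** Draw the following independently:

- a uniform sign $b_c$ for each copy;
- a uniform sign $w_{v,i}$ and a variable $\xi_{v,i}$ with density $\frac12e^{-|\xi|}$, for each internal node $v$ and each $i\in[n]$.

Define levels $t_v\in[0,1]$ from the roots downward by

$$t_{(c,z)}=\mathbf 1\{z=b_c\},\qquad y_{v,i}=\xi_{v,i}+\beta t_vw_{v,i},\qquad t_{(v,i,z)}=\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{z\,y_{v,i}}\rho\Big). \tag{3}$$

**Tests.** Let $\mathrm{dist}$ denote Hamming distance. For an internal node $v$ and $x\in\{\pm1\}^n$, let

$$g_v(x)=\mathbf 1\big\{\mathrm{dist}(x,\operatorname{sign}\xi_v)\le n/10\ \text{ and }\ \langle w_v,x\rangle<\beta n/3\big\}.$$

**The game $G$.** The states are the start states, the nodes, $n$ penalty states and an absorbing sink. Every reward is $1$, except that a player who is *fined* receives $0$ at that step.

- At $s_c$, the follower is fined if its action differs from the leader's action $z$. The next state is $(c,z)$.
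- At an internal node $v$ of depth $l$, let $x$ be the actions of team $l$. The owner of $v$ is fined if $g_v(x)=1$. The next state is $(v,I,x_I)$ for a uniform $I\in[n]$.
- At a leaf $v$ owned by member $i$ of team $L-1$, the next state is the $i$-th penalty state with probability $1-t_v$, and the sink otherwise.
- At the $i$-th penalty state, member $i$ of team $L-1$ is fined. The next state is the sink.

Thus $S=\Theta(Nn^L)$. With $H=L+3$, an episode from a start state runs through all these stages, and each player is fined at most once.

**Private models.** Everyone except the follower has the exact model. The follower's simulator has the same rewards, but its leaf levels are computed from (3) with all root levels set to $1/2$.

By (3), changing a node's level by $\Delta$ changes each child's level by at most $\beta|\Delta|/\rho$. The follower's model therefore has accuracy

$$\mathfrak e=H(\beta/\rho)^L=\mathcal O\big(n^{-(1-\gamma)L/2}\big).$$

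This model, including the rewards, is a function of $(\xi,w)$. In particular, it is independent of $b$.

**Regularity.** Call coordinate $i$ *firm* at $v$ if $|y_{v,i}|\ge\rho/2$. In that case the child $(v,i,\operatorname{sign}y_{v,i})$ has level $1$ and the child $(v,i,-\operatorname{sign}y_{v,i})$ has level $0$. Moreover, $\operatorname{sign}\xi_{v,i}=\operatorname{sign}y_{v,i}$ because $\beta<\rho/2$.

Given $t_v$, the variables $y_{v,1},\dots,y_{v,n}$ are independent and have densities at most $1/2$. Each coordinate therefore fails to be firm with probability at most $\rho/2$. Call the instance *regular* if every internal node has at most $\rho n$ coordinates that are not firm. Hoeffding's inequality gives

$$\Pr[\text{not regular}]\le Se^{-\rho^2n/2}. \tag{4}$$

### C.2 Witnesses Are Hard to Find

The *reference game* $G^*$ is obtained from $G$ by replacing each test with

$$g_v^*(x)=\begin{cases}0,&t_v=1,\\ \mathbf 1\{\mathrm{dist}(x,\operatorname{sign}y_v)\le n/10\},&t_v=0,\\ g_v(x),&0<t_v<1.\end{cases}$$

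A *witness* is a pair $(v,x)$ with $g_v(x)\ne g^*_v(x)$.

Let $\mathcal F$ be generated by $b$, all vectors $y_v$, and the vectors $w_v$ at nodes with $0<t_v<1$. Then $\mathcal F$ determines all levels, the transition kernel, the game $G^*$, and whether the instance is regular.

**Lemma 11** *Given $\mathcal F$, the signs $w_{v,i}$ at nodes with $t_v\in\{0,1\}$ are independent. If the instance is regular, each fixed pair $(v,x)$ is a witness with conditional probability at most $p$.*

**Proof** Given $b$, the joint density of $(w,y)$ is

$$\prod_{v,i}\tfrac14\exp\big(-|y_{v,i}-\beta t_vw_{v,i}|\big),$$

and every $t_v$ is a function of $(b,y)$. Hence, given $(b,y)$, the signs $w_{v,i}$ are independent, with means

$$\tanh\Big(\frac{|y_{v,i}+\beta t_v|-|y_{v,i}-\beta t_v|}{2}\Big).$$

Revealing the signs at nodes with $0<t_v<1$ does not change the law of the other signs. Those nodes have no witnesses, so two cases remain.

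Suppose $t_v=0$. Then $y_v=\xi_v$ and all means are zero. A witness requires $\langle w_v,x\rangle\ge\beta n/3$. By Hoeffding's inequality, this has probability at most $e^{-(\beta n/3)^2/(2n)}=p$.

Suppose $t_v=1$. A witness requires $g_v(x)=1$. If $x$ disagrees with $\operatorname{sign}y_v$ on more than $n/10$ firm coordinates, then $\mathrm{dist}(x,\operatorname{sign}\xi_v)>n/10$, so $g_v(x)=0$.

Otherwise, at least $(0.9-\rho)n\ge0.85n$ coordinates are firm and agree with $\operatorname{sign}y_v$. Each of them contributes $\tanh\beta$ to the mean of $\langle w_v,x\rangle$. Every other coordinate contributes at least $-\tanh\beta$. The mean is thus at least $0.7n\tanh\beta\ge2\beta n/3$. By Hoeffding's inequality, $\langle w_v,x\rangle<\beta n/3$ has probability at most $p$. ∎

**Lemma 12** *Condition on $\mathcal F$ and suppose the instance is regular. Consider a deterministic procedure that knows $\mathcal F$ and adaptively evaluates at most $\bar q$ values $g_v(x)$. The probability that it evaluates witnesses in at least $k$ different copies is at most $(\bar qp)^k$.*

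**Proof** Fix a set $\mathcal J\subseteq[\bar q]$ of $k$ indices, and consider the following modified run. All copies are initially closed. An evaluation whose index is in $\mathcal J$ opens its copy. Evaluations in open copies, including the opening one, are answered by $g$. Evaluations in closed copies are answered by $g^*$.

Let $E_{\mathcal J}$ be the event that, for each index in $\mathcal J$, that evaluation takes place and is a witness in a copy that was closed until then.

The modified run depends only on $\mathcal F$ and on the signs $w$ in the copies opened so far. By Lemma 11, given this information, the signs in any closed copy still have their conditional law given $\mathcal F$. Each opening evaluation is therefore a witness with conditional probability at most $p$. Hence $\Pr[E_{\mathcal J}]\le p^k$.

Suppose the true run finds witnesses in $k$ copies. Let $\mathcal J$ consist of the first $k$ indices at which it finds a witness in a new copy. Up to index $\max\mathcal J$, every other evaluation in a closed copy is not a witness, so it receives the same answer from $g$ and $g^*$. By induction, the true and modified runs coincide up to that index, and $E_{\mathcal J}$ holds. A union bound over the at most $\bar q^k$ choices of $\mathcal J$ completes the proof. ∎

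### C.3 Equilibria That Avoid Witnesses Reveal the Signs

For a joint policy $\pi$ and a value of $\omega$, we define a list $\mathcal L(\pi,\omega)$ of pairs $(v,x)$. Choose an internal node $v$ and a player $j$, and fix arbitrary action sequences for $j$ and for the follower. Follow the unique sequence of states from the start state to $v$, with all other players obeying $\pi$ under $\omega$. Record $v$ and the actions $x$ of the team that moves at $v$. The list collects the results of all these choices, and it has three properties.

- It has at most $Sm4^H$ entries.
- It is determined by $\omega$ and the policies of the players other than the follower.
- It contains every pair $(v,x)$ that can occur under $\omega$ in an episode from a start state in which at most one player uses a modification.

For a uniform copy $c$, define

$$\zeta(\pi):=\Pr_{\omega,c}\big[\mathcal L(\pi,\omega)\text{ contains a witness in copy }c\big].$$

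**Lemma 13** *Suppose the instance is regular, $\pi$ is an $\epsilon$-CCE of $G$, and $\zeta(\pi)\le\epsilon$. Start $\pi$ at $s_c$ for a uniform $c$. Then the leader's first action is $b_c$ with probability at least $0.9$, and the follower's first action is $b_c$ with probability at least $0.8$.*

**Proof** All probabilities below include the uniform choice of $c$.

The games $G$ and $G^*$ have the same transitions, and their fines differ only at witnesses. Under $\pi$, or under any unilateral modification of it, a player's probability of being fined therefore differs between the two games by at most $\zeta(\pi)\le\epsilon$. So in $G^*$, no coarse modification lowers a player's probability of being fined by more than $3\epsilon$. We work in $G^*$ from now on.

Under $\pi$, let $f_l$ be the probability that the owner of the visited node of depth $l$ is fined. Let $u_l$ be the probability that this node has level $0$.

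*Fines are rare.* The leader can play $b_c$ and reach a root of level $1$, where it is never fined. Hence $f_0\le3\epsilon$.

Member $i$ of team $l$ can play $\operatorname{sign}y_{v,i}$ at every node $v$ of depth $l$, and $+1$ elsewhere. However the others react, it is then fined only if, at the visited node $v$ of depth $l$, coordinate $i$ is not firm and $I=i$. Under any play, a given node of depth $l$ is visited with probability at most $1/(Nn^l)$. There are $2N(2n)^l$ such nodes. Summing the equilibrium inequalities over $i$ and using regularity gives

$$f_{l+1}\le3n\epsilon+2N(2n)^l\cdot\rho n\cdot\frac1{Nn^{l+1}}=\rho+2^{l+1}\rho .$$

Thus $f_l\le2^{l+1}\rho$ for all $0\le l\le L$.

*Nodes of level $0$ lead to fines.* The owner of a leaf of level $0$ is always fined, so $u_L\le f_L$. At an internal node $v$ of level $0$, either the owner is fined or $x$ differs from $\operatorname{sign}y_v$ in more than $n/10$ coordinates. In the second case at least $n/20$ of those coordinates are firm, so the next node has level $0$ with probability at least $1/20$. Hence $u_l\le f_l+20u_{l+1}$, and

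$$u_0\le\sum_{l=0}^L20^lf_l\le2\rho\sum_{l=0}^L40^l\le\frac2{39}.$$

The leader plays $-b_c$ with probability exactly $u_0$, which proves the first claim.

If the follower always plays $b_c$, it is fined with probability $u_0$. Under $\pi$, it therefore disagrees with the leader with probability at most $u_0+3\epsilon$. It plays $-b_c$ with probability at most $2u_0+3\epsilon<0.2$. ∎

### C.4 Completing the Proof

Take $N=n^M$. Consider an algorithm with $q\le\exp(n^\gamma/20)$ queries per player and $K\le n^{M-4}$ episodes. We fix its seed, including any private randomness. All bounds below are uniform in the seed.

The *transcript* $\tau$ lists the states and joint actions of the training episodes. It takes at most $2^B$ values, where

$$B=\mathcal O\big(n^{M-4}H(m+\log S)\big)=\mathcal O(n^{M-3}).$$

For every possible $\tau$, define $\pi_\tau$ by running each player as if it had observed $\tau$, together with the rewards that $G$ assigns to $\tau$. If a player exceeds its query budget or finds $\tau$ inconsistent, it outputs a default policy. The actual output $\pi$ equals $\pi_\tau$ for the actual transcript.

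**Step 1: the output rarely involves witnesses.** Fix $\tau$ and $\omega$. Consider the procedure that computes the policies in $\pi_\tau$ of all players except the follower, and then evaluates the tests on all of $\mathcal L(\pi_\tau,\omega)$.

Given $\mathcal F$, each query and each observed reward vector requires at most one test evaluation. This remains true if queries reveal whole transition distributions. The procedure therefore makes at most

$$\bar q=mq+KH+Sm4^H$$

evaluations, and $\bar qp\le1/4$ for large $n$.

Apply Lemma 12 with $k=n^{M-2}$, and take a union bound over $\tau$. The probability that the instance is regular and $\mathcal L(\pi,\omega)$ contains witnesses in at least $k$ copies is at most $2^B4^{-k}$. Averaging over $\omega$, we obtain for large $n$

$$\mathbb E\big[\zeta(\pi)\mathbf 1\{\text{regular}\}\big]\le\frac kN+2^B4^{-k}\le\frac2{n^2}.$$

Since $\epsilon=\Theta(1/n)$, Markov's inequality and (4) show that, with probability $1-o(1)$, the instance is regular and $\zeta(\pi)\le\epsilon$.

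**Step 2: the follower does not learn the signs.** Fix $(\xi,w)$, $\tau$ and $\omega$. The follower's model and observations are then fixed. So is the vector of its first actions at $s_1,\dots,s_N$ under $\pi_\tau$.

The vector $b$ is uniform and independent of $(\xi,w)$. By Hoeffding's inequality, the two vectors agree in at least $0.6N$ positions with probability at most $e^{-N/50}$. A union bound over $\tau$ bounds the same event for the actual output by $2^Be^{-N/50}=o(1)$.

Let $\chi:=\Pr_{\omega,c}[\text{the follower plays }b_c\text{ at }s_c]$ under $\pi$. Then

$$\chi\le0.6+\Pr_\omega[\text{at least }0.6N\text{ agreements}],$$

and the last term has expectation $o(1)$. Hence $\chi<0.8$ with probability $1-o(1)$.

When the conclusions of both steps hold, Lemma 13 shows that $\pi$ is not an $\epsilon$-CCE of $G$. ∎

## Appendix D. Proof of Theorem 7

Use the construction of Section C.1 with $N=1$. For given $(\xi,w)$, let $G^{\pm}$ be the game with $b_1=\pm1$. The two games have the same rewards. Their kernels differ only at the leaves, by at most $(\beta/\rho)^L=\mathcal O(S^{-(1-\gamma)/2})$.

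Fix the learner's randomness and $\omega$. Run the learner to obtain $\pi$, and then evaluate the tests on $\mathcal L(\pi,\omega)$. Apply Lemma 12 with $k=1$ and average over the fixed randomness. For either value of $b_1$, this gives

$$\mathbb E\big[\zeta(\pi)\mathbf 1\{\text{regular}\}\big]\le\big(e^{n^\gamma/20}+Sm4^H\big)p=o(\epsilon).$$

By (4) and Markov's inequality, there is a choice of $(\xi,w)$ for which both instances are regular and, on each of them, $\zeta(\pi)\le\epsilon$ with probability at least $0.9$ over the learner's randomness. On each game, the hypotheses of Lemma 13 then hold with probability at least $0.8$. That lemma gives the claim for the leader at the start state. ∎

## Appendix E. Proof of Theorem 8

**Agreement.** Suppose all players hold the same data at the start of a round. Let $z\in\mathbb R^d$ be the vector that exact queries would return. Every player's vector $\widehat z$ satisfies $\|\widehat z-z\|_\infty\le\mathfrak e$.

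In the silent version, (1) shows that some player's result differs from $R(z)$ with probability at most $4m\sqrt d\,\mathfrak e/\eta$. There are $HT=\mathcal O(AH^5\iota\epsilon^{-2})$ rounds, and $d\le SmA$. Under the hypothesis of item 2, the total probability of a disagreement is at most $\delta/2$.

In the interactive version, $\mathfrak e\le\eta/(8m)$ gives $d_0\ge1$. By (1), one rounding of one block fails to be unanimous with probability at most $4m\sqrt{d_0}\,\mathfrak e/\eta\le1/2$. All $J$ roundings fail with probability at most $2^{-J}$. A rounding that is not unanimous yields identical tags with probability at most $2^{-J}$.

Each block thus causes a disagreement with probability at most $(J+1)2^{-J}$. There are at most $HTd$ blocks in the whole run, so the total is again at most $\delta/2$. The number of episodes is

$$HT\lceil d/d_0\rceil J^2\le HTJ^2\big(1+2d(8m\mathfrak e/\eta)^2\big),$$

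which is the bound in item 1. In both versions, each player makes $HTd$ queries.

**Stage guarantees.** We analyze the run of player 1, with which all other runs coincide when there is no disagreement. In this appendix, let

$$Q_h^{(j)}(s,a)=r_h^{(j)}(s,a)+\sigma_{h,s,a}(V_{h+1}^{(j)})\in[0,H-h+1],$$

and let $\pi_h(\cdot|s)$ be the empirical distribution of $a_{s,1},\dots,a_{s,T}$. Every entry of $\widetilde z_t$ is within $\eta+\mathfrak e\le2\eta$ of the corresponding value of $Q_h^{(j)}$. Hence

$$\big|V_h^{(j)}(s)-\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^{(j)}(s,a)\big|\le2\eta. \tag{5}$$

Fix $(h,s,j)$ and a map $\varphi:\mathcal A^{(j)}\to\mathcal A^{(j)}$. Let $x_t$ be the distribution used by learner $(s,j)$ in round $t$, and let

$$\Delta_t(a')=Q_h^{(j)}\big(s,(\varphi(a'),a_{s,t}^{(\setminus j)})\big)-Q_h^{(j)}\big(s,(a',a_{s,t}^{(\setminus j)})\big).$$

Lemma 16, applied to the payoffs $\widetilde z_t(s,j,\cdot)\in[-1,H+1]^{\mathcal A^{(j)}}$, gives

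$$\sum_t\langle x_t,\Delta_t\rangle\le4\eta T+\mathcal O\big(H\sqrt{TA\log A}\big).$$

Given the past and $a_{s,t}^{(\setminus j)}$, the action $a_{s,t}^{(j)}$ has law $x_t$. So $\Delta_t(a^{(j)}_{s,t})-\langle x_t,\Delta_t\rangle$ is a martingale difference bounded by $2H$. Apply Azuma's inequality and a union bound over the at most $HSmA^A$ choices of $(h,s,j,\varphi)$. With probability at least $1-\delta/2$, all these martingale sums are $\mathcal O(H\sqrt{TA\iota})$. For large $c_1$ it follows that

$$\mathbb E_{a\sim\pi_h(\cdot|s)}\Big[Q_h^{(j)}\big(s,(\varphi(a^{(j)}),a^{(\setminus j)})\big)-Q_h^{(j)}(s,a)\Big]\le5\eta \tag{6}$$

for all $h,s,j,\varphi$.

**Equilibrium.** Suppose all runs agree and (6) holds. If everyone obeys, then (5) shows, against any nature, that the conditional expectation of $r_h^{(j)}+V_{h+1}^{(j)}(s_{h+1})$ is at least $V_h^{(j)}(s_h)-2\eta$. Summing over $h$ gives

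$$\boldsymbol V^{(j)}_\pi(s)\ge V_1^{(j)}(s)-2H\eta.$$

Against a modification $\phi$ of player $j$, let nature use the static kernel that attains $\sigma_{h,s,a}(V^{(j)}_{h+1})$ at every $(h,s,a)$. Given the history, $\phi$ acts as a mixture of maps $\varphi$, and $\omega_h$ is fresh. By (5) and (6), the same conditional expectation is at most $V_h^{(j)}(s_h)+7\eta$. Hence

$$\boldsymbol V^{(j)}_{\phi\circ\pi}(s)\le V_1^{(j)}(s)+7H\eta.$$

The gap is at most $9H\eta=\epsilon$, for both static and adaptive nature. ∎

## Appendix F. Proof of Theorem 9

Algorithm 3 makes one query for each $(j,h,s,a)$, which gives the query bound. In this appendix, let $\eta=\epsilon/(4H)=\lambda m\ln A$. Let $\pi^\circ$ be the joint policy that Algorithm 3 produces when every player has the exact model.

**Step 1: $\pi^\circ$ is an $\epsilon/2$-robust CE.** Every finite game has a CE, so $\min F^0_{h,s}=0$. Since $0\le\lambda\,\mathrm{Ent}\le\eta$, we have

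$$F^0_{h,s}(\mu^0_{h,s})\le\eta,\qquad F^j_{h,s}(\mu^j_{h,s})\le U_h^{(j)}(s)+\eta. \tag{7}$$

Fix $j$ and omit it from $r$, $Q$ and $U$. Define $W_{H+1}=0$ and

$$W_h(s)=\mathbb E_{a\sim\mu^0_{h,s}}\big[r_h(s,a)+\sigma_{h,s,a}(W_{h+1})\big].$$

Obedient play gives player $j$ at least $W_1(s)$ against every nature. By (7),

$$\mathbb E_{a\sim\mu^0_{h,s}}Q_h(s,a)\ge F^j_{h,s}(\mu^0_{h,s})-\eta\ge U_h(s)-\eta.$$

Backward induction then gives $W_h\ge U_h-(H-h+1)\eta$. In particular,

$$r_h(s,a)+\sigma_{h,s,a}(W_{h+1})\ge Q_h(s,a)-H\eta. \tag{8}$$

When only $j$ uses a modification, the mode is always $0$ or $j$. Define

$$\Phi_h(s,0)=W_h(s),\qquad \Phi_h(s,j)=U_h(s)-H\eta.$$

An adaptive nature knows the next mode. Let it choose the distribution that minimizes the expectation of $\Phi_{h+1}$ in that mode. We claim that the conditional expectation of $r_h+\Phi_{h+1}$ is at most $\Phi_h+\eta$.

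In mode $j$, this is the second inequality of (7). In mode $0$, let $a$ be the recommended joint action and $\widetilde a$ the played one. Given both, the expectation of $r_h+\Phi_{h+1}$ equals $r_h(s,a)+\sigma_{h,s,a}(W_{h+1})$ if $\widetilde a=a$, and $Q_h(s,\widetilde a)-H\eta$ otherwise. By (8), in both cases it is at most

$$r_h(s,a)+\sigma_{h,s,a}(W_{h+1})+Q_h(s,\widetilde a)-Q_h(s,a).$$

By the first inequality of (7), the average of this quantity is at most $W_h(s)+\eta$. This proves the claim.

Summing over $h$ and using $\Phi_{H+1}\ge-H\eta$, the modification earns at most $W_1(s)+2H\eta=W_1(s)+\epsilon/2$.

**Step 2: each player's distributions are close to the exact ones.** Hats denote the quantities computed by one player. The operator $\sigma$, maxima, minima, expectations and clipping are all $1$-Lipschitz in the supremum norm. Backward induction therefore gives $\|\widehat Q_h^{(j)}-Q_h^{(j)}\|_\infty\le H\mathfrak e$, and so $|\widehat F^k_{h,s}-F^k_{h,s}|\le2H\mathfrak e$.

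Both $F^k_{h,s}$ and $\widehat F^k_{h,s}$ are convex, and $-\mathrm{Ent}$ is $1$-strongly convex in $\ell_1$ by Pinsker's inequality. Adding the strong-convexity inequalities at the two minimizers yields

$$\lambda\|\widehat\mu^k_{h,s}-\mu^k_{h,s}\|_1^2\le4H\mathfrak e. \tag{9}$$

**Step 3: coupling.** Fix a strategy of nature and a modification, which may be the identity. Run the actual joint policy and $\pi^\circ$ with the same randomness. The states, actions and modes coincide until some player draws a joint action different from the one drawn by $\pi^\circ$.

By Lemma 14 and (9), this happens during the episode with probability at most $2mH\sqrt{H\mathfrak e/\lambda}$. Every expected total reward, and hence every robust value, changes by at most $H$ times this probability. The equilibrium gap is therefore at most

$$\frac\epsilon2+4mH^2\sqrt{\frac{H\mathfrak e}{\lambda}}\le\epsilon,$$

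where the last step uses the assumed bound on $\mathfrak e$. ∎

## Appendix G. Supporting Lemmas

The following lemmas are known. We include short proofs of the first two in the form that we use.

**Lemma 14 (Correlated sampling; see Holenstein, 2007)** *Consider the distributions on a finite set, or the densities on a bounded box that are bounded by a common constant. Shared randomness can assign to each such $f$ a sample $X_f\sim f$, so that $\Pr[X_f\ne X_{f'}]\le\|f-f'\|_1$ for all $f,f'$.*

**Proof** Draw independent points $(X_k,u_k)$, $k\ge1$, with $X_k$ uniform on the domain and $u_k$ uniform between $0$ and the common bound. Let $X_f$ be the first $X_k$ with $u_k<f(X_k)$. It has law $f$. The first point under the graph of $\max(f,f')$ fails to lie under both graphs with probability $\|f-f'\|_1/\int\max(f,f')\le\|f-f'\|_1$. ∎

**Lemma 15 (Rounding; after Kindler et al., 2008)** *For every $\eta>0$ and every bounded box in $\mathbb R^d$, there is a random map $R$ on the box that satisfies (1). Each realization takes countably many values.*

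**Proof** Let $\psi(u)=\sqrt{3/(2\eta)}\,\max(0,1-|u|/\eta)$. Then $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int(\psi')^2=3/\eta^2$.

Put $\Psi_z(u)=\prod_i\psi(u_i-z_i)$. The derivative of $\Psi_z$ with respect to $z$ in a direction $v$ has $L^2$ norm $\sqrt3\|v\|_2/\eta$, because the cross terms vanish. Hence $\|\Psi_z-\Psi_{z'}\|_2\le\sqrt3\|z-z'\|_2/\eta$. By the Cauchy–Schwarz inequality,

$$\|\Psi_z^2-\Psi_{z'}^2\|_1\le\|\Psi_z-\Psi_{z'}\|_2\,\|\Psi_z+\Psi_{z'}\|_2\le4\|z-z'\|_2/\eta .$$

Let $R(z)$ be the sample that Lemma 14 assigns to the density $\Psi_z^2$, on the box enlarged by $\eta$. This density is supported within $\ell_\infty$ distance $\eta$ of $z$, so (1) holds. ∎

**Lemma 16 (Blum and Mansour, 2007)** *For $A\ge2$ actions and $T$ rounds, there is a deterministic online algorithm that chooses a distribution $x_t$ and then observes a payoff vector $z_t\in[0,1]^A$, such that for every payoff sequence,*

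$$\max_{\varphi:[A]\to[A]}\sum_{t=1}^T\sum_ax_t(a)\big[z_t(\varphi(a))-z_t(a)\big]=\mathcal O\big(\sqrt{TA\log A}\big).$$
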